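# Honest confidence intervals of optimal length for the $L_1$ distance between counterfactual densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distance between two counterfactual densities records treatment effects that a comparison of means cannot see. Existing confidence intervals for it either target a smoothed surrogate or assume a margin condition, which excludes the null of no effect. We determine how short an interval for the distance itself can be when coverage must hold uniformly over a Hölder class, with no margin condition. At every distribution in the interior of the model, the shortest expected length is of order $n^{-1/2}+\omega_n$, where $\omega_n$ is an explicit geometric measure of the region in which the two densities nearly agree. No logarithmic factor is lost. We construct one doubly robust interval that attains this length simultaneously at all sufficiently smooth truths, whatever the shape of that region. The same interval is minimax adaptive, up to a logarithm, to unknown smoothness and margin exponents. Finally, an honest interval can agree asymptotically with the efficient Wald interval if and only if $\omega_n=o(n^{-1/2})$.

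## 1 Introduction

A treatment can change the distribution of an outcome and leave its mean unchanged. For this reason Kim, Kim and Kennedy (2018) proposed reporting, alongside the average treatment effect,
$$\psi=\int|f(y)|\,dy,\qquad f=p_1-p_0,$$
where $p_a$ is the density of the potential outcome $Y^a$.

Inference for $\psi$ is hard because the absolute value is not differentiable where $p_1=p_0$. Kim et al. consider three approaches. Two of them replace $\psi$ by a smoothed parameter. The third targets $\psi$ under a margin condition, which limits the size of the set where $f$ is near zero. An analyst who uses the third must therefore assume that an effect exists, and that the densities separate quickly enough, before looking at the data. Kim et al. point to the lack of a general solution at the null, and leave the choice among the approaches open.

We study *honest* intervals, which cover $\psi$ uniformly over all contrasts $f$ of a given smoothness $\beta$. Such an interval has to learn from the data whether the densities are well separated. We ask how short it can be at the distribution that actually generated the data.

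As an illustration, take $Y\in[0,1]$ and $\beta=1$. Our results give the following.

| True contrast $f(y)$ | Shortest honest length | Wald interval attainable? |
|---|---|---|
| $c(y-1/2)$ | $n^{-1/2}$ | yes |
| $c(y-1/2)^3$ | $n^{-1/2}$ | no |
| $c(y-1/2)^5$ | $n^{-6/13}$ | no |
| $0$ | $n^{-2/5}$ | no |

Each lower bound holds even for an interval designed with that row in mind. One interval, which is not told the row, attains all four rates.

**Remark 1.1.** Some smoothness has to be assumed. Without it, functionals such as $\psi$ admit only one-sided inference (Donoho, 1988). In our construction smoothness is needed only for the validity of the upper endpoint, and it is imposed only on the difference $p_1-p_0$.

#### Relation to previous work

Point estimation of $L_1$ norms was studied by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020). These are worst-case results, and we use their moment-matching method in one of our lower bounds. Closer to our question is tolerant testing (Canonne et al., 2022; Kania et al., 2025), which describes how difficulty depends on the *value* of the distance. We describe how it depends on the whole function $f$. Distribution-specific rates for testing a simple null are due to Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). The rate we find at $f=0$ is the classical testing rate, and the sparse three-point priors we use come from that literature (Ingster and Suslina, 2003).

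Our benchmark is of the kind used by Cai, Low and Xia (2013) for linear functionals. The idea of estimating the error of a pilot by a U-statistic comes from work on $L_2$ confidence balls, where adaptation is possible between smoothness $\beta$ and $2\beta$ (Robins and van der Vaart, 2006; Bull and Nickl, 2013). A confidence ball gives an interval for $\psi$, but its length is never below order $n^{-2\beta/(4\beta+d)}$. We bound the pilot's error only where it could change the sign of $f$, with a bandwidth that varies with location.

For the related optimal-value functional, Luedtke and van der Laan (2016), Whitehouse, Austern and Syrgkanis (2025) and Chen, Chen and Gao (2025) obtain root-$n$ intervals under conditions that control the contrast near zero or the regret of an estimated rule. Hore and Barber (2026) give distribution-free bounds for a blurred total variation distance. Luedtke and Chung (2024) treat Hilbert-valued parameters, including counterfactual densities and kernel embeddings. Our lower endpoint is valid by weak duality, as in Ji, Lei and Spector (2023).

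#### Overview of contributions

We make four contributions. First, we find the order of the shortest honest interval at every interior distribution (Theorem 3.1). Second, we construct a doubly robust interval that is honest under the usual product-rate condition on the nuisance estimators, including at and near the null (Theorems 4.1 and 4.2). Third, we show that it attains the distribution-specific optimum at all truths smoother than $\max(2\beta,\beta+d/4)$, that $2\beta$ cannot be lowered, and that it adapts to margin classes (Theorems 5.1 and 5.2). Fourth, we give a necessary and sufficient condition for honest Wald-type inference (Theorem 5.3). All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setup and Identification

We observe i.i.d. copies of $Z=(X,A,Y)\sim\mathbb P$, with arbitrary covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]^d$. Let $\pi_a(x)=\mathbb P(A=a\mid X=x)$, and let $\nu_a(\cdot\mid x)$ be the density of $Y$ given $X=x$ and $A=a$. We assume:

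- **(C1)** *Consistency*: $Y=Y^A$.
- **(C2)** *No unmeasured confounding*: $A$ and $Y^a$ are independent given $X$.
- **(C3)** *Positivity*: $\pi_a\ge\underline\pi>0$.

Then $p_a(y)=\mathbb E\,\nu_a(y\mid X)$. The data consist of three samples of size $n$: a *training*, a *pilot* and an *estimation* sample. Other fixed proportions change only constants. Lower bounds allow any use of all $3n$ observations.

**Notation.** We write $|E|$ for Lebesgue measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2([0,1]^d)$. Let $V(t)=|\{y:|f(y)|\le t\}|$. The dyadic cubes of side $2^{-j}$ form the partition $\mathcal D_j$, and $h_Q$ is the side of a dyadic cube $Q$. Put
$$\zeta_n=n^{-2\beta/(4\beta+d)},\qquad h_n=n^{-1/(2\beta+d)}.$$
Unless a distribution is held fixed, constants in $\lesssim$ depend only on the model constants, the smoothness indices, the basis and the level $\alpha$. The sample size is taken to be sufficiently large.

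### 2.2 Wavelets and Honest Intervals

Let $\{e_\lambda\}$ be a boundary-corrected orthonormal wavelet basis of $L_2([0,1]^d)$ (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Chapter 4). Wavelets have levels $|\lambda|\ge j_0\ge1$, and we assign level $j_0-1$ to the coarsest scaling functions. Write $u_\lambda=\langle u,e_\lambda\rangle$. We use two standard properties.

- **(W1)** At level $j$, each $e_\lambda$ is bounded by $C2^{jd/2}$ and supported in a cube of side $C2^{-j}$. Each cube of side $2^{-j}$ meets at most $C$ of these supports. Hence $\|\sum_{|\lambda|=j}u_\lambda e_\lambda\|_\infty\le C_w2^{jd/2}\max_{|\lambda|=j}|u_\lambda|$.
- **(W2)** For $j\ge j_0$, the projection $\Pi_j$ onto the levels below $j$ reproduces polynomials of degree less than $N$. Its kernel satisfies $|\Pi_j(y,y')|\le C2^{jd}\mathbb 1\{|y-y'|\le C2^{-j}\}$.

We take $N$ larger than the smoothness indices under discussion. Define
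$$[u]_\beta=\sup_\lambda 2^{|\lambda|(\beta+d/2)}|u_\lambda|.$$
For a sufficiently regular basis this is equivalent to the Hölder norm, or to the Zygmund norm when $\beta$ is an integer. Fix $\beta,L>0$ and $M\ge2$. The model $\mathcal P$ consists of the laws that satisfy (C1)–(C3) and:

- **(A1)** *Bounded densities*: $\nu_a\le M$.
- **(A2)** *Smooth contrast*: $[f]_\beta\le L$.

Fix $c_0\in(0,1/2]$. We call $\mathbb P\in\mathcal P$ *interior* if $[f]_\beta\le L/2$ and $c_0\le\nu_1\le M-c_0$.

Let $\mathcal P_\pi$ be the set of laws in $\mathcal P$ with a given propensity score $\pi$. For $\alpha\in(0,1/2)$ and $\mathbb P\in\mathcal P_\pi$, define
$$\mathcal L_n(\mathbb P)=\inf\Big\{\mathbb E_{\mathbb P}|C|:\ C\text{ is an interval with }\inf_{\mathbb P'\in\mathcal P_\pi}\mathbb P'\{\psi(\mathbb P')\in C\}\ge1-\alpha\Big\}.$$
This is a demanding benchmark. The competing intervals know the propensity score and may be tailored to $\mathbb P$. A sequence of intervals is *asymptotically honest* over a class if the lower limit of its worst-case coverage is at least $1-\alpha$. Our lower bounds hold for every $\alpha<1/2$, so they also apply to such sequences.

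## 3 The Shortest Honest Interval

### 3.1 A Geometric Modulus

Call a finitely supported family of weights $\varepsilon_Q\in[0,1]$, indexed by dyadic cubes, *feasible* if
$$n^2\sum_Q\varepsilon_Q^2h_Q^{4\beta+2d}\le1.$$

**Definition 3.1.** With the maximum of an empty set equal to zero, let
$$\omega_n(f)=\sup_{\varepsilon\text{ feasible}}\int\max\big\{\varepsilon_Qh_Q^\beta:\ y\in Q,\ |f(y)|\le h_Q^\beta\big\}\,dy.$$

To interpret this, place on each cube $Q$, with probability $\varepsilon_Q$, a bump of height $h_Q^\beta$ and random sign. Feasibility says that the bumps cannot be detected. On average a bump increases $\psi$ only at points where it is tall enough to reverse the sign of $f$. The integral measures this hidden increase.

**Theorem 3.1.** *There are constants $c,C>0$ such that, for all large $n$ and all interior $\mathbb P$,*
$$c\,\omega_n(f)-Cn^{-1/2}\le\mathcal L_n(\mathbb P)\le C\{\omega_n(f)+n^{-1/2}\}.$$
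*Moreover $\liminf_n\sqrt n\,\mathcal L_n(\mathbb P)>0$ for each interior $\mathbb P$. Hence, at every such $\mathbb P$,*
$$\mathcal L_n(\mathbb P)\asymp n^{-1/2}+\omega_n(f).$$

The theorem holds for all $\beta>0$ and $d\ge1$, and it assumes nothing about the zero set of $f$.

### 3.2 Rates for Particular Contrasts

**Proposition 3.1.**

*(a) For every $f$, $\omega_n(f)\lesssim\zeta_n$. If $f$ vanishes on a set of positive measure, then $\omega_n(f)\asymp\zeta_n$.*

*(b) Suppose $|f|\asymp\operatorname{dist}(\cdot,\Sigma)^r$, where $r\ge1$ and $\Sigma\subset[0,1]^d$ is a compact smooth hypersurface (a nonempty finite set if $d=1$). Then*
$$\omega_n(f)\asymp n^{-\frac{2\beta(1+1/r)}{4\beta+d+\min(1,\beta/r)}}.$$

*(c) If $V(t)\lesssim t^\kappa$ for some $\kappa\in[0,1]$, then $\omega_n(f)\lesssim n^{-\frac{2\beta(1+\kappa)}{(4+\kappa)\beta+d}}$.*

**Remark 3.1.** The margin exponent $\kappa$ does not determine the difficulty of inference. Let $1<\beta<d/3$. A transversal crossing has $\kappa=1$ and $\omega_n\asymp n^{-4\beta/(4\beta+d+1)}$. Adding one isolated zero of order $d$ keeps $\kappa=1$, but increases the optimal length polynomially, to $n^{-4\beta/(5\beta+d)}$. This contrast is constructed in Appendix D.2.

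## 4 Proposed Interval

### 4.1 Construction

From the training sample, compute nuisance estimators $\widehat\pi_a\ge\underline\pi$ and $0\le\widehat\nu_a\le M$, and a reference function $f^\circ$. The default is $f^\circ=0$, but any preliminary estimate of $f$ may be used. Put
$$\Delta_n=\sum_a\|\widehat\pi_a-\pi_a\|\,\|\widehat\nu_a-\nu_a\|,$$
with norms taken in $L_2(\mathbb P_X)$ and $L_2(\mathbb P_X\times dy)$.

- **(A3)** *Product rate*: $\sqrt n\,\Delta_n\to0$ in probability, uniformly over the class considered.

If the propensity score is known, then $\Delta_n=0$ for any $\widehat\nu_a$. For a function $u$ of the outcome, define the doubly robust score
$$W(u)=\frac{2A-1}{\widehat\pi_A(X)}\Big\{u(Y)-\langle u,\widehat\nu_A(\cdot\mid X)\rangle\Big\}+\langle u,\widehat\nu_1(\cdot\mid X)-\widehat\nu_0(\cdot\mid X)\rangle.$$

Given a pilot estimate $q$ of $f$, let $s=\operatorname{sign}(q)$, with $\operatorname{sign}(0)=1$. Then
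$$\psi=\langle s,f\rangle+D,\qquad D=\int(|f|-sf)\ge0.$$
The average of $W(s)$ estimates the first term. This is the margin-based estimator of Kim et al. (2018, Section 4.3), and their margin condition serves to make $D$ negligible. We instead construct an upper confidence bound for $D$.

We need the following tuning quantities.

- $\tau=C_0\sqrt{\log n/n}$.
- $t_j=L_12^{-j\beta}$, where $L_1=1\vee\{8C_wL/(1-2^{-\beta})\}$.
- $J$ is the first level with $t_J\le1/n$.
- For $w>0$, $\ell(w)$ is the largest $\ell\ge j_0-1$ with $2\tau C_w\sum_{j_0-1\le l<\ell}2^{ld/2}\le w/4$.

The constants $C_0,C_1,C_2$ are specified in Appendix C and depend only on known quantities. The constant $\sigma_0>0$ is arbitrary.

**Algorithm 1.**

1. *Pilot.* If $2^{|\lambda|d}\le n/\log n$, let $\widehat f_\lambda$ be the pilot-sample mean of $W(e_\lambda)$, and move $f^\circ_\lambda$ to the nearest point of $[\widehat f_\lambda-\tau,\widehat f_\lambda+\tau]$. Keep the other coefficients of $f^\circ$. Clip every coefficient at $\pm L2^{-|\lambda|(\beta+d/2)}$, and call the resulting function $q$. For $f^\circ=0$ this is soft thresholding.

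2. *Local bandwidths.* Choose functions $m_{j_0},\dots,m_J\ge0$ with $\sum_jm_j\equiv1$ to minimize $B+S/n$, where
$$B=2\sum_jt_j\int_{|q|<t_j}m_j,\qquad S^2=\sum_j\sum_{Q\in\mathcal D_j}\Big(\frac1{t_j|Q|}\int_Qm_j\Big)^2.$$
Let $\rho$ be the minimum plus $1/n$. This is a finite convex program, since the $m_j$ can be taken constant on the cells generated by $\mathcal D_J$ and the sets $\{|q|<t_j\}$.

3. *Weighted U-statistics.* Put $w_j(y)=|q(y)|\vee t_j$ and
$$K_{j,y}=\sum_{\ell(w_j(y))\le|\lambda|<j}e_\lambda(y)\,e_\lambda,\qquad E_{i,j}(y)=W_i(K_{j,y})-\langle K_{j,y},q\rangle,$$
where $i$ indexes the estimation sample. For $j_0\le k\le J$, compute
$$\widehat U_k=\frac1{n(n-1)}\sum_{i\ne i'}\sum_j\int m_j(y)\,\frac{E_{i,j\wedge k}(y)\,E_{i',j\wedge k}(y)}{w_{j\wedge k}(y)}\,dy.$$

4. *Bound for $D$.* Let $F_k=t_k|\{|q|<t_k\}|$, and let $k_0$ be the first $k\ge j_0$ with $F_k\le\rho$. Put $r_k=\rho+F_k$ and $x_k=C_2\{r_k+(r_k/\sqrt n)^{1/2}\}$. Define
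$$\widehat D=2\min_{k\le k_0}\big\{(\widehat U_k)_++x_k+r_k\big\},\qquad\alpha_1=\sum_{k\le k_0}\frac{C_1\rho}{x_k}.$$

5. *Interval.* Let $\widehat\psi$ be the estimation-sample mean of $W(s)$. Let $\widehat\sigma$ be the larger of $\sigma_0$ and the sample standard deviation of $W(s)$. With $z$ the upper $(\alpha-\alpha_1)/2$ normal quantile, report
$$\widehat C=\Big[\widehat\psi-\frac{z\widehat\sigma}{\sqrt n},\ \widehat\psi+\frac{z\widehat\sigma}{\sqrt n}+\widehat D\Big]\cap[0,2].$$

Step 2 balances a bias $B$ against a standard deviation $S/n$. Its dual is bounded by the optimization in Definition 3.1, which is why the upper and lower bounds match.

### 4.2 Coverage and Length

**Theorem 4.1.** *The interval $\widehat C$ is asymptotically honest over any sequence of subclasses of $\mathcal P$ on which (A3) holds. This is true uniformly in the choice of $f^\circ$.*

For $\gamma\ge\beta$, put $\delta_n=(\log n/n)^{\gamma/(2\gamma+d)}$ and
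$$R_n(\gamma)=\int\frac{\delta_n^{2+4\gamma/d}}{(|f|\vee\delta_n\vee\zeta_n)^{1+4\gamma/d}}\,dy.$$

**Theorem 4.2.** *Let $\mathbb P\in\mathcal P$. Conditionally on any training sample for which $\Delta_n\le n^{-1/2}$ and $[f-f^\circ]_\gamma\le L$,*
$$\mathbb E|\widehat C|\lesssim n^{-1/2}+\omega_n(f)+R_n(\gamma).$$
*If $\gamma>\gamma^*:=\max(2\beta,\beta+d/4)$, then $R_n(\gamma)=o\{n^{-1/2}+\omega_n(f)\}$ uniformly in $f$. If $V(t)\lesssim t^\kappa$ with $\kappa\in[0,1]$, then $R_n(\gamma)\lesssim\delta_n^{1+\kappa}$.*

The algorithm uses neither $\gamma$ nor $\kappa$.

## 5 Adaptation and Efficiency

In this section $f^\circ=0$, and honesty refers to $\mathcal P_\pi$. Expected lengths of $\widehat C$ are stated for $\widehat\pi=\pi$. With an estimated propensity score, the same bounds hold conditionally on $\Delta_n\le n^{-1/2}$.

### 5.1 Simultaneous Optimality

**Theorem 5.1.** *For an asymptotically honest sequence $C_n$, consider*
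$$\sup\Big\{\frac{\mathbb E_{\mathbb P}|C_n|}{n^{-1/2}+\mathcal L_n(\mathbb P)}:\ \mathbb P\in\mathcal P_\pi\text{ interior},\ [f]_\gamma\le L/2\Big\}.$$
*If $\gamma>\gamma^*$, this quantity is bounded for $C_n=\widehat C$. If $\beta\le\gamma<2\beta$, it grows polynomially for every $C_n$.*

Thus, at a smooth truth, knowing the truth in advance shortens an honest interval by at most a constant factor. When $\beta\ge d/4$, the threshold for this phenomenon is exactly $2\beta$.

### 5.2 Under Margin Condition

Let $\mathcal P(\gamma,\kappa)$ consist of the interior laws in $\mathcal P_\pi$ with $[f]_\gamma\le L/2$ and $V(t)\le C_mt^\kappa$ for all $t>0$. Coverage is still required on all of $\mathcal P_\pi$.

**Theorem 5.2.** *For all $\gamma\ge\beta$ and $\kappa\in[0,1]$,*
$$\sup_{\mathcal P(\gamma,\kappa)}\mathbb E|\widehat C|\lesssim n^{-1/2}+n^{-\frac{2\beta(1+\kappa)}{(4+\kappa)\beta+d}}+\Big(\frac{\log n}n\Big)^{\frac{\gamma(1+\kappa)}{2\gamma+d}}.$$
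*If also $\kappa\gamma\le d$ and $C_m$ is large enough, then every asymptotically honest sequence satisfies*
$$\sup_{\mathcal P(\gamma,\kappa)}\mathbb E|C_n|\gtrsim n^{-1/2}+n^{-\frac{2\beta(1+\kappa)}{(4+\kappa)\beta+d}}+n^{-\frac{\gamma(1+\kappa)}{2\gamma+d}}(\log n)^{-2(1+\kappa)}.$$

The last term in the upper bound has the order of the remainder $\|\widehat p_a-p_a\|_\infty^{1+\kappa}$ that Kim et al. obtain by assuming the margin condition. The middle term is the price of honesty, and it is dominated when $\gamma=\beta$. Apart from the boundary case $\kappa\gamma=d/2$, root-$n$ length is possible in the range of the theorem exactly when $\kappa\beta\ge d/3$ and $\kappa\gamma>d/2$.

### 5.3 When Wald Inference Can Be Honest

Fix an interior $\mathbb P$ with $f\ne0$ almost everywhere. Let $\varphi$ be the score $W(\operatorname{sign}f)$ computed with the true nuisance functions. This is the uncentered efficient influence function of $\psi$, and $\sigma^2=\operatorname{var}(\varphi)$ is positive. Call $C_n$ *Wald at $\mathbb P$* if its endpoints equal
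$$\mathbb P_n\varphi\pm z_{\alpha/2}\,\sigma/\sqrt n+o_{\mathbb P}(n^{-1/2}),$$
where $\mathbb P_n$ averages over the estimation sample.

**Theorem 5.3.** *There is an asymptotically honest sequence that is Wald at $\mathbb P$ if and only if $\sqrt n\,\omega_n(f)\to0$. When this condition holds, $\widehat C$ is itself Wald at $\mathbb P$, provided that $[f]_\gamma\le L$ for some $\gamma>\gamma^*$, that $\sigma_0\le\sigma$, and that the nuisance estimators are $L_2$-consistent and satisfy (A3).*

For example, take a scalar outcome and a smooth contrast with finitely many zeros, all simple. By Proposition 3.1(b), honest Wald inference is possible exactly when $\beta>1/3$.

## 6 Discussion

The margin condition need not be assumed in order to do inference on the $L_1$ effect. An interval can be valid at the null and near it, and still reduce to the Wald interval at smooth truths whenever any honest interval does.

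Several questions remain. The last term in Theorem 5.2 is determined only up to a logarithm. For $\beta<d/4$ we do not know where the threshold in Theorem 5.1 lies between $2\beta$ and $\beta+d/4$. Our lower bounds concern densities bounded away from zero, and shorter intervals may exist otherwise. We also do not treat nuisance functions so rough that (A3) fails. Finally, the constants in Algorithm 1 are chosen for the proofs, and we have not studied its finite-sample performance.

## References

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

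Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Hore, R. and Barber, R. F. (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

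Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Preprint.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Kim, K., Kim, J. and Kennedy, E. H. (2018). Causal effects based on distributional distances. arXiv:1806.02935, revised version.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Ann. Statist.* 52.

Luedtke, A. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

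Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

Whitehouse, J., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via smoothing. Preprint.

# Supplementary Materials

## A Useful Lemmas

**Lemma A.1** (Properties of the modulus). *For a dyadic side $h$, let $E_h=\{|f|\le h^\beta\}$ and $v_h^2=\sum_{h_Q=h}|Q\cap E_h|^2$, so that $v_h^2\le h^d|E_h|$.*

*(a) For each constant $C\ge1$, $\omega_n(f/C)\lesssim\omega_n(f)+1/n$.*

*(b) If $\|q-f\|_\infty\le\delta$, then $\omega_n(q)\lesssim\omega_n(f)+1/n+\delta V(2\delta)$.*

*(c) The cubes of side $h$ contribute at most $\min\{h^\beta|E_h|,\ v_h/(nh^{\beta+d})\}$ to $\omega_n(f)$.*

*(d) If $E\subset E_h$ is covered by $N_h$ dyadic cubes of side $h$, then $\omega_n(f)\ge h^\beta|E|\min\{1,(nh^{2\beta+d}\sqrt{N_h})^{-1}\}$.*

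*(e) For $\zeta_n\le t\le1$, $V(t)\,t^{-1-d/(2\beta)}/n\lesssim\omega_n(f)$. In particular $\zeta_nV(C\zeta_n)\lesssim\omega_n(f)$.*

*Proof.* (a) Choose $k$ with $2^{k\beta}\ge C$. Given a feasible $\varepsilon$, let $\varepsilon'_{Q'}$ be $2^{-k(2\beta+d)}$ times the largest weight among the $k$th-generation descendants of $Q'$. Then $\varepsilon'$ is feasible. If $Q$ is such a descendant and $|f(y)|\le Ch_Q^\beta$, then $|f(y)|\le h_{Q'}^\beta$ and $\varepsilon'_{Q'}h_{Q'}^\beta\gtrsim\varepsilon_Qh_Q^\beta$. Cubes of level below $k$ have $\varepsilon_Q\lesssim1/n$.

(b) Suppose $|q(y)|\le h_Q^\beta$. If $h_Q^\beta\ge\delta$, then $|f(y)|/2\le h_Q^\beta$. Otherwise $\varepsilon_Qh_Q^\beta\le\delta$ and $|f(y)|\le2\delta$. Now apply (a).

(c) The contribution is at most $h^\beta\sum_{h_Q=h}\varepsilon_Q|Q\cap E_h|$. Use either $\varepsilon_Q\le1$ or the Cauchy–Schwarz inequality.

(d) Give each covering cube the weight $\min\{1,(nh^{2\beta+d}\sqrt{N_h})^{-1}\}$.

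(e) Apply (d) with $t\le h^\beta<2^\beta t$ and $N_h=h^{-d}$, and use $\zeta_n^{2+d/(2\beta)}=1/n$. ∎

**Lemma A.2** (Two priors). *Suppose two priors on $\mathcal P_\pi$ give laws of the data within total variation $\epsilon$. Suppose that under each prior, $\psi$ lies with probability at least $1-\epsilon$ in a half-line, and that the two half-lines are a distance $r$ apart. Then an interval with coverage $1-\alpha$ has length at least $r$ with probability at least $1-2\alpha-3\epsilon$ under either mixture.*

*Proof.* Under each mixture the interval meets the corresponding half-line with probability at least $1-\alpha-\epsilon$. Transferring one of these events to the other mixture costs $\epsilon$. ∎

## B Proofs for Section 3

Let $\omega_n^-(f)$ be the supremum in Definition 3.1 over weights supported on cubes with $h_Q\le h_n$. Since $h_n^{\beta+d/2}=n^{-1/2}$, Lemma A.1(c) gives
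$$\omega_n(f)-\omega_n^-(f)\le n^{-1/2}\sum_{\text{dyadic }h>h_n}(h_n/h)^{\beta+d/2}\sqrt{V(h^\beta)}.\tag{1}$$
The right side is $O(n^{-1/2})$ uniformly in $f$. It is $o(n^{-1/2})$ for a fixed $f$ that is nonzero almost everywhere.

Write $\mathbb P_g$ for the law obtained from $\mathbb P$ by replacing $\nu_1(y\mid x)$ with $\nu_1(y\mid x)+g(y)$. Put
$$\Gamma(g)=\int|f+g|-\int|f|-\langle\operatorname{sign}f,g\rangle\ge0.$$

**Lemma B.1.** *Let $\mathbb P$ be interior and $\eta\in(0,1]$. There is a symmetric random function $g$, with $\mathbb P_g\in\mathcal P_\pi$ and $\|g\|_\infty\lesssim h_n^\beta$, such that:*

*(i) $\mathbb E\,\Gamma(g)\gtrsim\eta\,\omega_n^-(f)$;*

*(ii) $\Gamma(g)$ and $\psi(\mathbb P_g)$ have variance $O(1/n)$;*

*(iii) $1+\chi^2(\mathbb E\,\mathbb P_g^{3n},\mathbb P^{3n})\le\exp(C\eta^2)$.*

*Proof.* We first find a wavelet that is large at a given point. By (W2) and Cauchy–Schwarz,
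$$1=\Big\{\int\Pi_j(y,y')\,dy'\Big\}^2\lesssim2^{-jd}\,\Pi_j(y,y).$$
So $\Pi_j(y,y)=\sum_{|\lambda|<j}e_\lambda(y)^2\asymp2^{jd}$. For a large fixed $m$, the sum of $e_\lambda(y)^2$ over $j\le|\lambda|<j+m$ is therefore at least $c2^{jd}$. It has boundedly many nonzero terms, so one of them satisfies $|e_\lambda(y)|\gtrsim2^{|\lambda|d/2}$.

Let $\theta_\lambda=(L/2)2^{-|\lambda|(\beta+d/2)}$. For $Q\in\mathcal D_k$, write $\lambda\sim Q$ if $k-m'\le|\lambda|\le k$ and the support of $e_\lambda$ meets $Q$. Apply the preceding paragraph with $j=k-m'$. If the fixed integer $m'\ge m$ is large enough, then whenever $h_Q\le h_n$ and $y\in Q$,
$$\theta_\lambda|e_\lambda(y)|\ge2h_Q^\beta\quad\text{for some }\lambda\sim Q.\tag{2}$$

Take feasible weights that attain at least half of $\omega_n^-(f)$, and put $\varepsilon_\lambda=\eta\max_{Q:\lambda\sim Q}\varepsilon_Q$. Each $Q$ is related to boundedly many $\lambda$, so
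$$n^2\sum_\lambda\varepsilon_\lambda^2\theta_\lambda^4\lesssim\eta^2.$$
Also, $\varepsilon_\lambda>0$ implies $2^{-|\lambda|}\lesssim h_n$, and hence $n\theta_\lambda^2\lesssim1$.

Let $g=\sum_\lambda\xi_\lambda\theta_\lambda e_\lambda$, where the $\xi_\lambda$ are independent, equal $\pm1$ with probability $\varepsilon_\lambda/2$ each, and are zero otherwise. Then $\int g=0$, $[g]_\beta\le L/2$ and $\|g\|_\infty\lesssim h_n^\beta$. Thus $\mathbb P_g\in\mathcal P_\pi$.

(i) Let $y\in Q$ with $|f(y)|\le h_Q^\beta$, and take $\lambda$ from (2). Jensen's inequality removes all the other terms of $g$:
$$\mathbb E|f(y)+g(y)|-|f(y)|\ge\varepsilon_\lambda\big(\theta_\lambda|e_\lambda(y)|-|f(y)|\big)_+\ge\eta\,\varepsilon_Qh_Q^\beta.$$
Maximize over $Q$ and integrate.

(ii) Changing one $\xi_\lambda$ changes either quantity by at most $4\theta_\lambda\int|e_\lambda|\lesssim2^{-|\lambda|(\beta+d)}$. By the Efron–Stein inequality, the variance is at most
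$$C\sum_{j:\,2^{-j}\lesssim h_n}2^{jd}\,2^{-2j(\beta+d)}\lesssim1/n.$$

(iii) Write $\nu_1+g=(\nu_1-c_0)+(c_0+g)$, and reveal which of the two components generated each treated outcome. This can only increase the divergence. The likelihood ratio is then $1+g(Y)/c_0$ for treated outcomes from the second component, and $1$ otherwise. Let $g'$ be an independent copy of $g$, and let $c'=\mathbb P(A=1)/c_0$. Then
$$1+\chi^2\le\mathbb E(1+c'\langle g,g'\rangle)^{3n}\le\prod_\lambda\big[1+\varepsilon_\lambda^2\{\cosh(3nc'\theta_\lambda^2)-1\}\big]\le\exp(C\eta^2).$$
The last step uses $n\theta_\lambda^2\lesssim1$. ∎

### B.1 Proof of Theorem 3.1

*Lower bounds.* Let $\epsilon=(1-2\alpha)/8$. Choose $\eta$ so that the mixture in Lemma B.1 is within total variation $\epsilon$ of $\mathbb P^{3n}$.

Suppose $\omega_n(f)\ge C'n^{-1/2}$ for a large constant $C'$. By (1), $\omega_n^-(f)\ge\omega_n(f)/2$. By symmetry, $\mathbb E\psi(\mathbb P_g)-\psi(\mathbb P)=\mathbb E\,\Gamma(g)$. Chebyshev's inequality then gives $\psi(\mathbb P_g)\ge\psi(\mathbb P)+c\,\omega_n(f)$ with probability at least $1-\epsilon$. Lemma A.2 yields $\mathcal L_n(\mathbb P)\gtrsim\omega_n(f)$. If $\omega_n(f)<C'n^{-1/2}$, the claimed bound is trivial.

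For the root-$n$ bound, take $g=\eta f/\sqrt n$ if $f\not\equiv0$, and $g=\eta e_\lambda/\sqrt n$ with $|\lambda|=j_0$ otherwise. The divergence is $O(\eta^2)$, and $\psi$ changes by a fixed multiple of $\eta/\sqrt n$. Apply Lemma A.2.

*Upper bound.* Run Algorithm 1 at level $\alpha/2$ with $\widehat\pi=\pi$, $\widehat\nu_a=1$, and $f^\circ$ equal to the contrast of $\mathbb P$. By Theorem 4.1, its coverage over $\mathcal P_\pi$ is at least $1-\alpha$ for large $n$. At $\mathbb P$ we have $f-f^\circ=0$, so Theorem 4.2 applies with any $\gamma>\gamma^*$. The proofs of those two theorems do not use Theorem 3.1. ∎

### B.2 Proof of Proposition 3.1

Under the condition of (c), Lemma A.1(c) gives
$$\omega_n(f)\lesssim\sum_h\min\big\{h^{\beta(1+\kappa)},\ h^{-\beta-d/2+\beta\kappa/2}/n\big\}.$$
The terms decay geometrically on both sides of the solution of $n^2h^{(4+\kappa)\beta+d}=1$. This proves (c). The case $\kappa=0$ gives the upper bound in (a), and the lower bound in (a) follows from Lemma A.1(e).

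For (b), let $\mu=\min(1,\beta/r)$. The set $E_h$ lies between two tubes around $\Sigma$ of width of order $h^{\beta/r}$. Hence $|E_h|\asymp h^{\beta/r}$, the set is covered by $O(h^{\mu-d})$ cubes, and $|Q\cap E_h|\lesssim h^{d+\beta/r-\mu}$. Thus $v_h\lesssim h^{\beta/r+(d-\mu)/2}$. Parts (c) and (d) of Lemma A.1 now bound $\omega_n(f)$ above by the sum over $h$, and below by the maximum over $h$, of constant multiples of
$$h^{\beta+\beta/r}\min\big\{1,\ n^{-1}h^{-(4\beta+d+\mu)/2}\big\}.$$
These terms decay geometrically on both sides of $h=n^{-2/(4\beta+d+\mu)}$. ∎

## C Proofs for Section 4

Condition on the training sample. Iterated expectation gives
$$\mathbb E\,W(u)=\langle u,f+b\rangle,\qquad b(y)=\sum_a(2a-1)\,\mathbb E\Big[\Big(\frac{\pi_a}{\widehat\pi_a}-1\Big)(X)\,(\nu_a-\widehat\nu_a)(y\mid X)\Big].$$
By Cauchy–Schwarz and the bounds on $\nu_a$, $\widehat\nu_a$ and $\widehat\pi_a$,
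$$\|b\|_2\le\Delta_n/\underline\pi,\qquad\mathbb E\,W(u)^2\le\Lambda\|u\|_2^2,\qquad|W(u)|\lesssim\|u\|_\infty,\tag{3}$$
where $\Lambda$ depends only on $M$ and $\underline\pi$. In this appendix $g=f-q$.

**Lemma C.1** (Pilot). *If $\Delta_n\le n^{-1/2}$ and $C_0$ is large enough, then with probability at least $1-1/n$,*
$$|g_\lambda|\le\min\{2\tau,\ |f_\lambda-f^\circ_\lambda|\}\quad\text{for all }\lambda.\tag{4}$$
*In all cases $[g]_\beta\le2L$.*

*Proof.* For $2^{|\lambda|d}\le n/\log n$, the variables $W(e_\lambda)$ have variance at most $\Lambda$ and are bounded by $C\sqrt{n/\log n}$. Their bias is at most $\|b\|_2$. Bernstein's inequality and a union bound give $\max_\lambda|\widehat f_\lambda-f_\lambda|\le\tau$ with the stated probability.

On this event, both operations in Step 1 are projections onto intervals that contain $f_\lambda$. This gives (4) at these levels. At higher levels, clipping gives $|g_\lambda|\le|f_\lambda-f^\circ_\lambda|$ and $|g_\lambda|\le2L2^{-|\lambda|(\beta+d/2)}\le2\tau$. The last claim also follows from the clipping. ∎

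Now condition on the pilot sample as well. The mean of $\widehat U_k$ is
$$U_k=\sum_j\int m_j(y)\,\frac{\langle K_{j\wedge k,y},\,g+b\rangle^2}{w_{j\wedge k}(y)}\,dy.$$
Let $b^*=2\sup_j|\Pi_jb|$, so that $|\langle K_{j,y},b\rangle|\le b^*(y)$. By (W2) and the Hardy–Littlewood maximal inequality, $\|b^*\|_2\lesssim\Delta_n$.

**Lemma C.2** (Quadratic majorant). *If (4) holds, then $D\le U_k+2r_k+C\Delta_n$ for every $k$.*

*Proof.* Fix $y$ and $j$, and write $w=w_j(y)$. By (W1), the levels of $g$ from $j$ upward contribute at most $t_j/4\le w/4$ to $g(y)$. By (4), any set of levels below $\ell(w)$ contributes at most $w/4$. Using $|x|\le x^2/(2w)+w/2$, we obtain
$$|g(y)|\le|\langle K_{j,y},g+b\rangle|+b^*(y)+\frac w2\le\frac{\langle K_{j,y},g+b\rangle^2}{2w}+b^*(y)+w.$$
Also $|f|-sf=2(-|q|-sg)_+\le2(|g|-|q|)_+$, and $w-|q|=(t_j-|q|)_+$. Therefore, at $y$,
$$|f|-sf\le\frac{\langle K_{j,y},g+b\rangle^2}{w_j(y)}+2t_j\mathbb 1\{|q|<t_j\}+2b^*.$$
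Apply this at level $j\wedge k$, multiply by $m_j(y)$, sum over $j$ and integrate. The middle term contributes at most $B+2F_k\le2r_k$. ∎

**Lemma C.3** (Variance). *For $C_1$ large enough and $v=C_1\rho$, we have $\operatorname{var}(\widehat U_k)\le vU_k+v^2$ for every $k$.*

*Proof.* Define the positive semidefinite operator
$$T=\sum_j\int\frac{m_j(y)}{w_{j\wedge k}(y)}\,K_{j\wedge k,y}\otimes K_{j\wedge k,y}\,dy.$$
Then $\widehat U_k$ is the U-statistic of the bilinear form $T$ applied to the vectors $(W_i(e_\lambda)-q_\lambda)_{|\lambda|<J}$. These have mean $\mu=\Pi_J(g+b)$ and, by (3), covariance at most $\Lambda I$. The Hoeffding decomposition gives
$$\operatorname{var}(\widehat U_k)\le\frac{4\Lambda\|T\mu\|_2^2}n+\frac{2\Lambda^2\|T\|_{HS}^2}{n(n-1)}.$$
Since $\|T\mu\|_2^2\le\|T\|_{HS}\,U_k$ and $S\le n\rho$, it suffices to show that $\|T\|_{HS}\lesssim S$.

Put $u_j=m_j/t_j$, which dominates $m_j/w_{j\wedge k}$. Let $N_l(u)^2=\sum_{Q\in\mathcal D_l}(|Q|^{-1}\int_Qu)^2$, so that $S^2=\sum_jN_j(u_j)^2$. Jensen's inequality gives $N_l(u)\le2^{-(j-l)d/2}N_j(u)$ for $l\le j$. By (W1), and because a geometric sum is comparable to its largest term,
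$$\langle K_{j\wedge k,y},K_{j'\wedge k,y'}\rangle^2\lesssim\sum_{l\le j\wedge j'}2^{2ld}\,\mathbb 1\{|y-y'|\le C2^{-l}\}.$$
Integrate against $u_j(y)u_{j'}(y')$. Each cube of $\mathcal D_l$ interacts with boundedly many others, so
$$\|T\|_{HS}^2\lesssim\sum_{j,j'}\sum_{l\le j\wedge j'}N_l(u_j)N_l(u_{j'})\lesssim\sum_{j,j'}2^{-|j-j'|d/2}N_j(u_j)N_{j'}(u_{j'})\lesssim S^2.\qquad∎$$

**Lemma C.4** (Duality). *We have $\rho\lesssim\omega_n(q)+1/n$.*

*Proof.* By duality of the Euclidean norm,
$$\frac Sn=\max\Big\{\sum_j\sum_{Q\in\mathcal D_j}\varepsilon_Qt_j\int_Qm_j:\ \varepsilon\ge0,\ \ n^2\sum_j\sum_{Q\in\mathcal D_j}\varepsilon_Q^2t_j^4|Q|^2\le1\Big\}.$$
Write $\varepsilon_j(y)$ for the weight of the level-$j$ cube containing $y$. The objective is affine in each of $m$ and $\varepsilon$, and both range over finite-dimensional compact convex sets. The minimax theorem gives
$$\rho-\frac1n=\max_\varepsilon\int\min_j\ t_j\big[2\cdot\mathbb 1\{|q(y)|<t_j\}+\varepsilon_j(y)\big]\,dy.$$

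Fix $\varepsilon$. Since $L_1\ge1$, the family $\varepsilon\wedge1$ is feasible. Also $\varepsilon_{j_0}\lesssim1/n$. Fix $y$, and let $j^*$ be the first level with $t_j\le|q(y)|$, or $J$ if there is none. For $j_0<j\le j^*$ we have $|q(y)|<2^\beta L_12^{-j\beta}$. There are two cases.

- Some $j\le j^*$ has $\varepsilon_j(y)\ge1$. The first such $j$ exceeds $j_0$. Using level $j-1$ bounds the integrand by $3t_{j-1}\lesssim(\varepsilon_j(y)\wedge1)2^{-j\beta}$.
- No such $j$ exists. Use level $j^*$. The integrand is $O(1/n)$ if $j^*\in\{j_0,J\}$. Otherwise it is at most $(\varepsilon_{j^*}(y)\wedge1)t_{j^*}$.

Hence $\rho\lesssim\omega_n(q/(2^\beta L_1))+1/n$, and Lemma A.1(a) completes the proof. ∎

### C.1 Proof of Theorem 4.1

The index $k_0$ exists because $F_J\le1/n\le\rho$. Since $F_{k-1}\ge2^\beta F_k$, we have $r_{k_0}\ge\rho$ and $r_{k_0-1-l}\ge2^{\beta l}\rho$ for $l\ge0$. Summing geometric series gives
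$$\alpha_1\le C\,(C_1/C_2)\min\{1,(\sqrt n\rho)^{1/2}\}.\tag{5}$$
Choose $C_2$ so that $\alpha_1\le\alpha/2$. In particular $v/x_k\le1/2$. By Lemma C.3 and Chebyshev's inequality,
$$\mathbb P(U_k>2\widehat U_k+2x_k)\le\frac{vU_k+v^2}{(U_k/2+x_k)^2}\le\frac v{2x_k}+\frac{v^2}{x_k^2}\le\frac v{x_k}.$$
Suppose (4) holds. A union bound over $k\le k_0$ and Lemma C.2 show that $D\le\widehat D+C\Delta_n$ with conditional probability at least $1-\alpha_1$.

We have $\psi=\mathbb EW(s)-\langle s,b\rangle+D$ and $D\ge0$. The interval therefore covers $\psi$ if, in addition,
$$\sqrt n\,|\widehat\psi-\mathbb EW(s)|\le z\widehat\sigma-C\sqrt n\,\Delta_n.\tag{6}$$

Consider any sequence of laws and conditioning samples with $\sqrt n\Delta_n\to0$. Pass to a subsequence along which $\alpha_1$ converges and $\operatorname{var}W(s)\to\bar\sigma^2$. The summands $W_i(s)$ are uniformly bounded. Hence $\sqrt n\{\widehat\psi-\mathbb EW(s)\}$ converges to $N(0,\bar\sigma^2)$, and $\widehat\sigma\to\bar\sigma\vee\sigma_0>0$ in probability. So (6) fails with probability at most $\alpha-\alpha_1+o(1)$. Since the sequence was arbitrary, the $o(1)$ is uniform. Assumption (A3) and Lemma C.1 remove the conditioning. ∎

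### C.2 Proof of Theorem 4.2

The event that (4) fails contributes at most $2/n$ to the expected length, so assume (4). By (W1),
$$\|g\|_\infty\lesssim\sum_j\min(\tau2^{jd/2},2^{-j\gamma})\lesssim\delta_n.$$

Put $t=\delta_n\vee\zeta_n$. For each constant $C$,
$$tV(Ct)\lesssim\omega_n(f)+R_n(\gamma).\tag{7}$$
This follows from Lemma A.1(e) if $t=\zeta_n$, and from the definition of $R_n(\gamma)$ if $t=\delta_n$.

Choose $k^*$ with $t_{k^*}\asymp t$, and let $k=k^*\wedge k_0$. Either $F_k\le\rho$, or $F_k=F_{k^*}\lesssim tV(Ct)$. Lemma C.4, Lemma A.1(b) and (7) therefore give
$$r_k\lesssim\omega_n(f)+R_n(\gamma)+1/n.$$

Next, the maximality of $\ell(w)$ gives $2^{\ell(w)d/2}\gtrsim w/\tau$. By (4),
$$|\langle K_{j,y},g\rangle|\lesssim2^{-\gamma\ell(w_j(y))}\lesssim\{\tau/w_j(y)\}^{2\gamma/d}.$$
Moreover $w_{j\wedge k}\ge|q|\vee t_{k^*}\gtrsim|f|\vee t$, and $\tau^{4\gamma/d}\asymp\delta_n^{2+4\gamma/d}$. Hence $U_k\lesssim R_n(\gamma)+\|b^*\|_2^2/t$. Altogether,
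$$r_k+U_k\lesssim\omega_n(f)+R_n(\gamma)+\frac1{n\zeta_n},\qquad\text{where }\frac1{n\zeta_n}=o(n^{-1/2}).\tag{8}$$
Lemma C.3 gives $\mathbb E(\widehat U_k)_+\lesssim U_k+\rho$. Also $x_k\lesssim r_k+n^{-1/2}$, and $z\widehat\sigma$ is bounded. This proves the length bound.

Now let $\gamma>\gamma^*$, and define
$$\Theta(t)=\Big(\frac{\log n}{nt^2}\Big)^{2\gamma/d}\,n\,t^{d/(2\beta)}.$$
Split the integral $R_n(\gamma)$ according to the size of $|f|$, at the points $t=2^l\zeta_n\le h_n^\beta$. By Lemma A.1(e), the piece ending at $t$ is at most $C\Theta(t)\,\omega_n(f)$. The remaining piece, on which $|f|\gtrsim h_n^\beta$, is at most $C\Theta(h_n^\beta)\,n^{-1/2}$.

The function $\Theta$ is a power of $t$, so it is largest at an endpoint of $[\zeta_n,h_n^\beta]$. There
$$\Theta(\zeta_n)=(\log n)^{2\gamma/d}\,\zeta_n^{\gamma/\beta-2},\qquad\Theta(h_n^\beta)=(\log n)^{2\gamma/d}\,h_n^{2\gamma-2\beta-d/2}.$$
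Both values vanish polynomially when $\gamma>\gamma^*$, and there are $O(\log n)$ pieces. This proves the second claim.

Under the margin condition, splitting at the points $2^l\delta_n$ gives
$$R_n(\gamma)\lesssim\delta_n^{1+\kappa}\sum_{l\ge0}2^{-l(1+4\gamma/d-\kappa)}\lesssim\delta_n^{1+\kappa}.\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Theorem 3.1 gives $\omega_n(f)\lesssim\mathcal L_n(\mathbb P)+n^{-1/2}$ uniformly. The first claim then follows from Theorem 4.2.

For the second claim, the denominator is $O(\zeta_n)$ by Theorem 3.1 and Proposition 3.1(a). Theorem 5.2 with $\kappa=0$, proved next, shows that the largest numerator is at least $cn^{-\gamma/(2\gamma+d)}(\log n)^{-2}$. This is polynomially larger than $\zeta_n$ when $\gamma<2\beta$. ∎

### D.2 Proof of Theorem 5.2

The upper bound combines Theorem 4.2 with Proposition 3.1(c). For the lower bound we use laws with $\nu_0=1$ and $\nu_1=1+f$, where $\int f=0$ and $|f|\le1/2$.

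*The first two terms.* If $\kappa=0$, take $f_*=0$. Otherwise let $y_0$ be the center of the cube, and take
$$f_*(y)=c\,|y-y_0|^{d/\kappa}\{1-c'G_1(y)\}.$$
Here $G_1$ is a smooth, strictly radially decreasing bump, supported in an interior ball that is disjoint from a closed ball $O$ centered at $y_0$. The constant $c'$ makes $\int f_*=0$. Apart from $y_0$, the zero set of $f_*$ is a sphere on which the gradient does not vanish. Hence $V(t)\lesssim t^\kappa$. Since $\gamma\le d/\kappa$, a small $c$ gives $[f_*]_\gamma\le L/4$ and $|f_*|\le1/4$.

For small $h$, the set $\{|f_*|\le h^\beta\}$ contains a ball of radius $h^{\beta\kappa/d}\ge h$. This ball is covered by $O(h^{\beta\kappa-d})$ cubes of side $h$. Apply Lemma A.1(d) with $n^2h^{(4+\kappa)\beta+d}\asymp1$ to get $\omega_n(f_*)\gtrsim h^{\beta(1+\kappa)}$. For $\kappa=0$, use Proposition 3.1(a). Theorem 3.1 now gives the first two terms.

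*The third term.* We may assume $\kappa\gamma<d/2$, since otherwise this term is at most $n^{-1/2}$. Put
$$H=n^{-1/(2\gamma+d)},\qquad m=2\lceil\log n\rceil,\qquad\eta=cH^\gamma/m^2,\qquad\epsilon=(1-2\alpha)/8.$$
Let $O_n$ be the ball of radius $\eta^{\kappa/d}$ around $y_0$, or the whole cube if $\kappa=0$. It contains a number of order $|O_n|H^{-d}$ of disjoint cubes of side $H$. On the $i$th cube place a rescaled copy $G^{(i)}$ of a fixed smooth bump, compactly supported, nonzero, bounded by one and with integral zero. Let $G_0$ be a smooth function with integral zero that equals one on $O$. Consider
$$f=f_*+uG_0+\sum_i\theta_iG^{(i)},$$
where $u\in[0,\eta]$ is chosen below. For $\kappa=0$, omit the term $uG_0$.

Under both priors the $\theta_i$ are independent copies of $m\eta\,(I-m/2)$. The variable $I$ is Binomial$(m,1/2)$, conditioned to be even under the first prior and odd under the second. Thus $|\theta_i|\le cH^\gamma$. For small $c$, all these functions satisfy $[f]_\gamma\le L/2$ and $|f|\le1/2$.

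The difference of the two expectations is $2^{1-m}$ times an $m$th finite difference. So the priors share all moments of order below $m$. The second difference of $|x|$ on the integers is twice the indicator of zero, which gives
$$\big|\mathbb E_0|\theta_i|-\mathbb E_1|\theta_i|\big|=m\eta\,2^{2-m}\binom{m-2}{m/2-1}\asymp\sqrt m\,\eta.$$

*Separation.* On $O_n$ we have $|f_*+uG_0|\lesssim\eta$. Outside $O_n$, the function $f$ is the same under both priors. The prior means of $\psi$ therefore differ by at least
$$|O_n|\,\eta\,(c\sqrt m-C)\gtrsim\eta^{1+\kappa}.$$
Under each prior, the standard deviation of $\psi$ is $O(H^{\gamma+d/2})=O(n^{-1/2})$. This is $o(\eta^{1+\kappa})$ because $\kappa\gamma<d/2$.

*Indistinguishability.* Switch the prior of one $\theta_i$ at a time, conditioning on the others. Let $\nu_1'$ be the treated density with $\theta_i=0$. Relative to that law, the likelihood ratio of one observation is $1+\theta_iAG^{(i)}(Y)/\nu_1'(Y)$. The coefficient of $\theta_i$ has mean zero and variance $O(H^d)$. Expanding the product over observations, the squared $L_2$ distance between the two mixed likelihood ratios is at most
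$$\sum_{l\ge m}\binom{3n}l(CH^d)^l\big(\mathbb E_0\theta_i^l-\mathbb E_1\theta_i^l\big)^2\le4\sum_{l\ge m}\frac{C^l}{l!}.$$
This is smaller than every power of $1/n$. Summing its square root over the at most $H^{-d}$ cubes shows that the total variation distance tends to zero.

*Margin condition.* Only $\kappa>0$ needs checking. On $O\setminus O_n$ we have $f\ge f_*\ge0$. Outside $O$, the zeros of $f_*+uG_0$ remain uniformly transversal. These two regions contribute $O(t^\kappa)$ to $V(t)$.

For fixed $\theta$, apply the weak-type maximal inequality on $\mathbb R$ to the image of Lebesgue measure on $O_n$ under $-(f_*+\sum_i\theta_iG^{(i)})$. It shows that for all $u$ outside a set of measure $\epsilon\eta$,
$$|O_n\cap\{|f|\le t\}|\le|O_n|\min\{1,Ct/(\epsilon\eta)\}\lesssim t^\kappa\qquad\text{for all }t>0.$$
By Fubini's theorem, there is a fixed $u\in[0,\eta]$ for which this holds with probability at least $1-\epsilon$ under the first prior. Fix that $u$. For $C_m$ large, the first prior gives mass at least $1-\epsilon$ to $\mathcal P(\gamma,\kappa)$.

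By Lemma A.2, some member of $\mathcal P(\gamma,\kappa)$ then has $|C_n|\gtrsim\eta^{1+\kappa}$ with probability at least $1-2\alpha-4\epsilon>0$. ∎

### D.3 Proof of Theorem 5.3

*Sufficiency.* Under the stated conditions, (8) and Theorem 4.2 give $r_k+U_k=o_{\mathbb P}(n^{-1/2})$. Hence $x_k$, $\widehat U_k$ and $\widehat D$ are $o_{\mathbb P}(n^{-1/2})$. So is $D$, by Lemma C.2. By (5), $\alpha_1\to0$ in probability.

Since $\|q-f\|_\infty\to0$ and $f\ne0$ almost everywhere, $s\to\operatorname{sign}f$ in $L_2$. Together with consistency of the nuisance estimators, this gives $W(s)\to\varphi$ in $L_2(\mathbb P)$, in probability. Also
$$\mathbb EW(s)-\psi=\langle s,b\rangle-D=o_{\mathbb P}(n^{-1/2}).$$
Therefore $\widehat\psi=\mathbb P_n\varphi+o_{\mathbb P}(n^{-1/2})$ and $\widehat\sigma\to\sigma$. The truncation to $[0,2]$ is eventually inactive because $0<\psi<2$. Thus $\widehat C$ is Wald at $\mathbb P$.

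If $f$ has no additional smoothness, take $f^\circ$, $\widehat\pi_a$ and $\widehat\nu_a$ equal to their values at $\mathbb P$, and take $\sigma_0=\sigma$. The same argument applies, and the interval is asymptotically honest over $\mathcal P_\pi$ by Theorem 4.1.

*Necessity.* Suppose that $C_n$ is Wald at $\mathbb P$ and that $\sqrt n\,\omega_n(f)\ge c$ along a subsequence. Use Lemma B.1 with $\eta=1$. By (1), $\mathbb E\,\Gamma(g)\gtrsim n^{-1/2}$. By Lemma B.1(ii) and the Paley–Zygmund inequality, there is a constant $c'>0$ such that $\sqrt n\,\Gamma(g)\ge c'$ with prior probability at least $c'$.

The $\chi^2$ divergence is bounded, so the mixture is contiguous to $\mathbb P^{3n}$. The endpoints of $C_n$ are therefore within $o_p(n^{-1/2})$ of the Wald endpoints under the mixture as well.

Under $\mathbb P_g$, the bounded variable $\varphi$ has mean
$$\psi(\mathbb P)+\langle\operatorname{sign}f,g\rangle=\psi(\mathbb P_g)-\Gamma(g),$$
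and its variance tends to $\sigma^2$ uniformly in $g$. By the Berry–Esseen theorem, the coverage of $C_n$ averaged over the prior is
$$\mathbb E\Big[\Phi\Big(z_{\alpha/2}-\frac{\sqrt n\,\Gamma(g)}\sigma\Big)-\Phi\Big(-z_{\alpha/2}-\frac{\sqrt n\,\Gamma(g)}\sigma\Big)\Big]+o(1).$$
The integrand equals $1-\alpha$ when $\Gamma(g)=0$ and is strictly decreasing in $\Gamma(g)$. The average coverage thus stays below $1-\alpha$ by a fixed amount along the subsequence, so $C_n$ is not asymptotically honest. ∎
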